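# Rank versus Max-Norm via Orthogonal Strips

Claude

*Autonomous unpublished manuscript*

**Abstract.** Srebro and Shraibman showed that no polynomial in the dimensional-complexity of an $n\times n$ sign matrix and in $\log n$ bounds its max-complexity. We give a short proof that uses one elementary integral and Bessel's inequality. It yields explicit matrices with dimensional-complexity at most 3 and max-complexity at least $n^{1/4}/\sqrt8$, where the exponent $1/4$ is optimal. We also give direct proofs of their Rademacher bounds for the trace-norm and the max-norm.

## 1 Introduction

Suppose we wish to reproduce a sign matrix $Y$, with margin one, by a product $UV'$. We may ask for the rows of $U$ and $V$ to have few coordinates, or for them to be short. The first requirement defines the dimensional-complexity $\mathrm{dc}(Y)$, or sign-rank. The second defines the max-complexity $\mathrm{mc}(Y)$, or margin complexity.

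Srebro and Shraibman [1] regard the relations between such measures as their principal contribution. The central one, which we take as their main theorem, is that low dimension does not imply large margin [1, Theorem 7]:

> Given any $r>0$, some $n\times n$ sign matrix $Y$ satisfies $\mathrm{mc}(Y)>(\mathrm{dc}(Y)\log n)^r$.

Their proof imports a formula for the max-complexity and an analysis of the singular value decomposition of triangular sign matrices from Forster *et al.* [2]. It then shows that the relevant properties survive tensor powers. A direct product theorem [3] can shorten this route, but one still needs a lower bound for triangular matrices followed by an amplification step.

Larger gaps were found later in terms of communication discrepancy, which equals $1/\mathrm{mc}$ up to a constant factor [4]. Buhrman, Vereshchagin and de Wolf [5] and Sherstov [6] obtained exponential gaps. Hatami, Hosseini and Lovett [7] did so with $\mathrm{dc}=3$. Closest to our result, Ahmed, Cheung, Hatami and Sareen [8] used points and halfplanes to get $\mathrm{dc}\le3$ and $\mathrm{mc}=\Omega(n^{1/6}/\log^{3/2}n)$. They also proved an upper bound of $O(n^{1/4}\log n)$ for all such matrices. The lower bounds in [7, 8] construct a hard distribution on integer inputs and analyze it by Fourier methods.

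We also use points and halfplanes (Section 3). We join equally spaced points on two opposite sides of a square, and give each line a function that is $+1$ on a strip above it and $-1$ on a strip below it. These functions turn out to be *exactly* orthogonal, and Bessel's inequality finishes the proof. No singular vectors, tensor powers, Fourier estimates or error terms are involved.

Section 4, which is independent of the main proof, treats the Rademacher bounds of [1].

**Origin of the Ideas** Testing against orthogonal functions is Roth's method in geometric discrepancy [9]. Chazelle, Matoušek and Sharir [10] used finite differences to obtain approximate orthogonality for halfspaces. Our last step is a weighted form of Forster's spectral bound on margins [11]. Testing only points near the separating line follows [7, 8]. Leaving a band around the boundary untested, so that rounding is harmless, is a device also used in [12]. What we add is the exactly orthogonal family and its application to this problem.

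## 2 Preliminaries

**Notation** We write $|u|$ for the Euclidean norm, $V'$ for the transpose, and $\langle A,X\rangle=\sum_{ij}A_{ij}X_{ij}$. The spectral and Frobenius norms are $\|X\|_2$ and $\|X\|_{\rm Fro}$.

**Complexity** Denote the rows of $U$ and $V$ by $u_i$ and $v_j$. The max-norm and the trace-norm are
$$\|X\|_{\max}=\min_{X=UV'}\ \max_i|u_i|\,\max_j|v_j|,\qquad \|X\|_\Sigma=\min_{X=UV'}\|U\|_{\rm Fro}\|V\|_{\rm Fro}.$$
For $Y\in\{\pm1\}^{n\times m}$, let $\mathrm{SP}^1(Y)$ be the set of $X$ with $X_{ij}Y_{ij}\ge1$ for all $i,j$. The minima over this set of $\operatorname{rank}X$, $\|X\|_{\max}$ and $\|X\|_\Sigma/\sqrt{nm}$ are $\mathrm{dc}(Y)$, $\mathrm{mc}(Y)$ and $\mathrm{tc}(Y)$, respectively.

## 3 A Gap Between the Rank and the Max-Norm

**Theorem 1.** *For every integer $k\ge1$ and $n=16k^2$, there is an explicit $n\times n$ sign matrix $Y$ with $\mathrm{dc}(Y)\le3$ and $\mathrm{mc}(Y)\ge n^{1/4}/\sqrt8$.*

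For any $r>0$ we have $n^{1/4}/\sqrt8>(3\log n)^r$ once $k$ is large, so this implies the theorem of Srebro and Shraibman.

**The Matrix** Put $N=4k$ and cut the square $Q=[0,N)^2$ into $n=N^2$ unit cells. Consider the $k^2$ lines $y=\ell(x)$ with
$$\ell(0),\ \ell(N)\in\{2,6,10,\dots,N-2\}.$$
Set $Y_{p\ell}=1$ if the center $(x_p,y_p)$ of the cell $p$ lies on or above $\ell$, and $Y_{p\ell}=-1$ otherwise. Repeat each column 16 times to make $Y$ square.

**The Strips** Define
$$h(t)=\begin{cases}\operatorname{sign}t&\text{if }1\le|t|\le2,\\0&\text{otherwise,}\end{cases}\qquad\qquad f_\ell(x,y)=h(y-\ell(x)).$$
Since $2\le\ell\le N-2$ on $[0,N]$, the top and bottom of $Q$ do not cut into the strips, and integrals in $y$ may be taken over all of $\mathbb R$. In particular,
$$\int_Q|f_\ell|=\int_Qf_\ell^2=2N.$$
The theorem rests on the following identity.

**Lemma 1.** *If $\ell\ne\tilde\ell$, then $\int_Qf_\ell f_{\tilde\ell}=0$.*

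*Proof.* The values $c_0,c_1$ of $\ell-\tilde\ell$ at $x=0$ and $x=N$ are multiples of 4. If $c_0=c_1$, the lines are parallel at vertical distance at least 4, so $f_\ell f_{\tilde\ell}=0$ almost everywhere.

Otherwise let $H(t)=\int_{-\infty}^th$, an even function that vanishes outside $(-2,2)$. Substituting $t=y-\ell(x)$ and integrating first in $x$,
$$\int_Qf_\ell f_{\tilde\ell}=\int_{\mathbb R}h(t)\int_0^Nh\Big(t+c_0+\frac{c_1-c_0}{N}x\Big)\,dx\,dt=\frac{N}{c_1-c_0}\int_{\mathbb R}h(t)\big(H(t+c_1)-H(t+c_0)\big)\,dt.$$
But $\int h(t)H(t+c)\,dt=0$ for every multiple $c$ of 4: the integrand is odd if $c=0$, and identically zero otherwise. □

**Proof of Theorem 1** Write $\ell(x)=a_\ell x+b_\ell$. For small $\varepsilon>0$, every entry $Y_{p\ell}$ is the sign of the inner product of $(x_p,\,y_p+\varepsilon,\,1)$ and $(-a_\ell,\,1,\,-b_\ell)$. Rescaling gives $\mathrm{dc}(Y)\le3$.

Let $M=\mathrm{mc}(Y)$, and choose vectors with $|u_p|\le1$, $|v_\ell|\le M$ and $Y_{p\ell}\langle u_p,v_\ell\rangle\ge1$. Let $u$ be the vector-valued function on $Q$ that equals $u_p$ on the cell $p$, and put $w_\ell=\int_Qf_\ell\,u$.

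Because $|a_\ell|<1$, moving a point to the center of its cell changes $y-\ell(x)$ by less than 1. So on the cell $p$, the function $f_\ell$ takes only the values $0$ and $Y_{p\ell}$. Hence
$$\langle w_\ell,v_\ell\rangle=\int_Qf_\ell\,\langle u,v_\ell\rangle\ \ge\ \int_Q|f_\ell|=2N,\tag{1}$$
and $|w_\ell|\ge2N/M$. By Lemma 1 the functions $f_\ell/\sqrt{2N}$ are orthonormal. Bessel's inequality, applied to each coordinate of $u$, gives
$$\frac1{2N}\sum_\ell|w_\ell|^2\ \le\ \int_Q|u|^2.\tag{2}$$
The left side is at least $2Nk^2/M^2$ and the right side is at most $N^2$. Therefore $M^2\ge2k^2/N=\sqrt n/8$. □

The same two inequalities also separate the rank from the trace-norm.

**Corollary 1.** *The matrix above satisfies $\mathrm{tc}(Y)\ge n^{1/4}/\sqrt8$.*

*Proof.* Inequalities (1) and (2) hold for any factorization $UV'\in\mathrm{SP}^1(Y)$, and $\int_Q|u|^2=\|U\|_{\rm Fro}^2$. Summing (1) over all $n$ columns and applying Cauchy–Schwarz,
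$$2Nn\le\Big(16\sum_\ell|w_\ell|^2\Big)^{1/2}\|V\|_{\rm Fro}\le\sqrt{32N}\,\|U\|_{\rm Fro}\|V\|_{\rm Fro}.$$
Thus $\mathrm{tc}(Y)\ge\sqrt{N/8}$. □

## 4 Rademacher and Generalization Bounds

The Rademacher bounds in [1] rely on Seginer's theorem [13] for the trace-norm and on Grothendieck's inequality for the max-norm. Foygel and Srebro [14] sharpened the first using matrix concentration. We need none of these tools.

Assume $n\ge m$ and $n\ge2$. Given a sample $S$ of $s$ index pairs $(i_\alpha,j_\alpha)\in[n]\times[m]$, with repetitions allowed, let $A=\sum_\alpha\sigma_\alpha e_{i_\alpha}e_{j_\alpha}'$, where the $\sigma_\alpha$ are independent uniform signs. The empirical Rademacher complexity of a class $\mathcal F$ of matrices is
$$\hat R_S(\mathcal F)=\frac2s\,\mathbf E_\sigma\sup_{X\in\mathcal F}|\langle A,X\rangle|.$$

### 4.1 The Trace-Norm Ball

Since $|\langle A,X\rangle|\le\|A\|_2\|X\|_\Sigma$, it suffices to bound $\mathbf E\|A\|_2$. We use the pairing argument behind the noncommutative Khintchine inequality [15], which here reduces to counting walks.

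View $S$ as a bipartite multigraph with $n+m$ vertices, $s$ labeled edges and maximum degree $\Delta$. Its signed adjacency matrix is $B=\begin{pmatrix}0&A\\A'&0\end{pmatrix}$. For an integer $q\ge1$, the quantity $\mathbf E_\sigma\operatorname{tr}B^{2q}$ counts the closed walks of length $2q$ that use every edge an even number of times.

The steps of such a walk can be paired so that paired steps use the same edge. There are $1\cdot3\cdots(2q-1)\le q^q$ pairings. Given the pairing and the starting vertex, there are at most $\Delta$ choices at the earlier step of each pair and at most one at the later step. So
$$\mathbf E_\sigma\|A\|_2^{2q}\le\mathbf E_\sigma\operatorname{tr}B^{2q}\le(n+m)(q\Delta)^q.$$
Taking $q=\lceil\ln(n+m)\rceil\le3\ln n$ gives $\mathbf E_\sigma\|A\|_2\le\sqrt{3e\Delta\ln n}$.

Now draw $s\ge n\ln n$ pairs independently and uniformly. Each degree $d$ is binomial, with $\mathbf Ee^d\le(1+(e-1)/m)^s\le e^{2s/m}$. By Jensen's inequality, $\mathbf E\Delta\le\ln(n+m)+2s/m\le4s/m$. Hence $\mathbf E\|A\|_2\le\sqrt{12e\,s\ln n/m}$. This proves Theorem 2 of [1], in the sharper form of [14]:

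**Theorem 2.** *For $s\ge n\ln n$ independent uniform index pairs,*
$$\mathbf E_S\,\hat R_S\big(\{X:\|X\|_\Sigma\le M\sqrt{nm}\}\big)\le12M\sqrt{\frac{n\ln n}{s}}.$$

### 4.2 The Max-Norm Ball

Let $d_i$ be the number of sampled pairs in row $i$, discard the rows with $d_i=0$, and set
$$Z=\max_{z\in\{\pm1\}^m}\sum_i\frac{(Az)_i^2}{d_i}.$$
If $\|X\|_{\max}\le1$, then after adding a coordinate we can write $X_{ij}=\langle u_i,v_j\rangle$ with $|u_i|\le1$ and $|v_j|=1$. We apply Gaussian rounding, as in the proof of the "little" Grothendieck inequality (see [16]).

Let $\xi$ be a standard Gaussian vector and $z_j=\operatorname{sign}\langle\xi,v_j\rangle$. Splitting $u_i$ into components parallel and orthogonal to $v_j$ shows that $X_{ij}=\sqrt{\pi/2}\;\mathbf E_\xi[\langle\xi,u_i\rangle z_j]$. By Cauchy–Schwarz,
$$|\langle A,X\rangle|=\sqrt{\frac\pi2}\,\Big|\mathbf E_\xi\sum_i\langle\xi,u_i\rangle(Az)_i\Big|\le\sqrt{\frac\pi2\,Z\sum_id_i|u_i|^2}\le\sqrt{\frac{\pi sZ}2}.$$

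For fixed $z$, the variables $T_i=(Az)_i/\sqrt{d_i}$ are independent normalized sums of random signs, so $\mathbf Ee^{\lambda T_i}\le e^{\lambda^2/2}$. With $\gamma$ an independent standard Gaussian,
$$\mathbf Ee^{T_i^2/4}=\mathbf Ee^{\gamma T_i/\sqrt2}\le\mathbf Ee^{\gamma^2/4}=\sqrt2.$$
Summing over $z$ gives $\mathbf Ee^{Z/4}\le2^{m+n/2}$, and so $\mathbf EZ\le(4m+2n)\ln2\le3(n+m)\ln2$. Since $\sqrt{6\pi\ln2}<4$, we obtain Theorem 5 of [1] with the constant 12 reduced to 4:

**Theorem 3.** *For every sample $S$ of size $s$,*
$$\hat R_S\big(\{X:\|X\|_{\max}\le M\}\big)\le4M\sqrt{\frac{n+m}{s}}.$$

**Generalization Error** As in [1], error bounds now follow from the standard Rademacher inequality [17, Theorem 3.3 and Lemma 5.7]. Let the loss $g(x;y)$ be $L$-Lipschitz in $x$, with values in an interval of length $b$, and draw $S$ i.i.d. from $\mathcal P$. With probability at least $1-\delta$, every $X\in\mathcal F$ satisfies
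$$\mathbf E_{ij\sim\mathcal P}\,g(X_{ij};Y_{ij})\le\frac1s\sum_{ij\in S}g(X_{ij};Y_{ij})+L\,\mathbf E_S\hat R_S(\mathcal F)+b\sqrt{\frac{\ln(1/\delta)}{2s}}.$$
Inserting our two bounds gives Theorem 3 of [1] when $b=O(L)$, and Theorem 6 of [1] when $b,L\le1$. Those statements leave the normalization of the loss implicit, but one is necessary. The loss $g(x;y)=y$ is $L$-Lipschitz for every $L$, while its sampling error grows with the scale of $Y$.

## 5 Discussion

The gap comes from a count. A square of side about $k$ has room for only about $k$ disjoint strips of constant width running across it, yet it carries $k^2$ orthogonal ones. The ratio of these two numbers is the lower bound on $\mathrm{mc}^2$.

Neither the dimension nor the exponent in Theorem 1 can be improved. When $\mathrm{dc}(Y)\le2$, the max-complexity is polylogarithmic in $n$ [4, 7]. When $\mathrm{dc}(Y)\le3$, negating some rows turns $Y$ into a point–halfplane matrix, so $\mathrm{mc}(Y)=O(n^{1/4}\log n)$ [4, 8]. The extremal exponent, which [8] placed between $1/6$ and $1/4$, is therefore $1/4$.

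**Remaining Issues** We have not determined the extremal exponent for fixed dimensional-complexity greater than 3. Also, our proof examines only an $O(n^{-1/2})$ fraction of the entries of $Y$. It therefore does not address the question raised in [1] of whether a gap can survive the modification of a small fraction of the entries.
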